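# A Short Proof that Soft Margin Support Vector Classification Minimizes Buffered Probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the theorem of Norton, Mafusalov and Uryasev that the C-SVM, with any regularization norm, is equivalent to the convex EC-SVM, which minimizes Buffered Probability of Exceedance (bPOE). We obtain the full statement: both directions, the formulas for the parameter and the scaling factor, and the preservation of the dual variables. The original proof checks nine KKT conditions in each direction and needs a further argument for the sign of the scaling factor. We replace this with one observation: at matching parameters and fixed multipliers, the two problems have the same Lagrangian, and it is a constant plus a positively homogeneous function. We also show that the primal part of the equivalence needs neither duality nor convexity.

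**Keywords:** Support Vector Machines, Buffered Probability of Exceedance, Positive Homogeneity, Lagrangian Duality

## 1. Introduction

The soft margin support vector machine (C-SVM) of Cortes and Vapnik (1995) was designed on geometric grounds, but it and its relatives have turned out to optimize natural statistics of the loss distribution. Takeda and Sugiyama (2008) identified the Eν-SVM with minimization of a superquantile. Norton et al. (2017) then treated the C-SVM itself. They introduced the EC-SVM, which minimizes bPOE, and showed in their main result (their Theorems 1 and 2) that an explicit rescaling carries solutions of either problem to solutions of the other.

Their proof writes out the KKT systems of both problems and verifies nine conditions in each direction, including a subdifferential inclusion and complementary slackness. A separate argument, based on strong duality, shows that the scaling factor is positive. Related work covers SVMs with general risk functions (Gotoh and Uryasev, 2017), ranking (Norton and Uryasev, 2019) and regression (Malandii and Uryasev, 2022), but we know of no other proof of these two theorems.

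In this paper, we compare Lagrangians instead of optimality conditions. The given multipliers certify the same lower bound for both problems, so it only remains to see that the rescaled point is feasible and attains that bound. No subgradient, complementary slackness condition or dual norm appears, and the sign of the scaling factor is immediate. The only imported result is textbook strong duality, which the original proof also uses.

Several ingredients come from earlier work. The statements and scaling factors are those of Norton et al. (2017). They also use homogeneity to compute the two dual problems (their Appendices C and D), and they deduce from their theorems that the optimal values agree (their Section 8). Our proof reverses this order and finds the common value first. Rescaling between SVM formulations goes back at least to Schölkopf et al. (2000) and Chang and Lin (2001). Section 4 uses two ideas from fractional programming, due to Charnes and Cooper (1962) and Dinkelbach (1967).

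Section 2 reviews the two formulations and their Lagrangians. Section 3 states and proves the equivalence. Section 4 extends its primal part to non-convex losses and general distributions.

## 2. C-SVM, EC-SVM, and Their Lagrangians

In this section, we fix notation. The data are $X_i\in\mathbb R^n$ with labels $y_i\in\{-1,+1\}$, $i=1,\dots,N$. They are *linearly separable* if some $(w,b)$ has $y_i(w^TX_i+b)>0$ for all $i$. The norm $\|\cdot\|$ is arbitrary. We collect the primal variables as $u=(w,b,\xi)\in\mathbb R^n\times\mathbb R\times\mathbb R^N$ and define the linear functions

$$m_i(u)=y_i(w^TX_i+b)+\xi_i .$$

A function $h$ is *positively homogeneous* (PH) if $h(au)=ah(u)$ for all $a\ge0$.

### 2.1 The C-SVM

For a parameter $\hat C\ge0$, the C-SVM is

$$\min_u\ \ \hat C\|w\|+\sum_i\xi_i\qquad\text{s.t.}\quad m_i(u)\ge1,\quad \xi_i\ge0\quad\forall i. \tag{1}$$

### 2.2 The EC-SVM

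For a parameter $C\ge0$, the convex EC-SVM is

$$\min_u\ \ \sum_i\xi_i\qquad\text{s.t.}\quad m_i(u)\ge1+C\|w\|,\quad \xi_i\ge0\quad\forall i. \tag{2}$$

We recall its meaning, although the proofs do not depend on it. The upper bPOE of an integrable random variable $Z$ at threshold $z$ is

$$\bar p_z(Z)=\inf_{a>0}E[a(Z-z)+1]^+,$$

where $[\cdot]^+=\max\{\cdot,0\}$; see Mafusalov and Uryasev (2018) and Norton and Uryasev (2019). Let $w\neq0$, and let $Z=-y(w^TX+b)/\|w\|$ under the empirical distribution. Then $N\,E[a(Z+C)+1]^+$ is the objective of (2), minimized over $\xi$, at the point $a(w,b)/\|w\|$. So $N\bar p_{-C}(Z)$ is the infimum of that objective along the ray through $(w,b)$. Hence a solution of (2) with $w\ne0$ minimizes bPOE of the normalized loss at threshold $-C$.

### 2.3 The Lagrangians

In either problem, attach a multiplier $\alpha_i\ge0$ to the constraint $\xi_i\ge0$ and a multiplier $\beta_i\ge0$ to the constraint on $m_i$. With $s=\sum_i\beta_i$, the Lagrangians of (1) and (2) are, respectively,

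$$s+\hat C\|w\|+\ell(u)\qquad\text{and}\qquad s+Cs\|w\|+\ell(u). \tag{3}$$

Both contain the same linear function $\ell(u)=\sum_i(1-\alpha_i)\xi_i-\sum_i\beta_im_i(u)$. The *dual value* of $(\alpha,\beta)$ is the infimum of the Lagrangian over all $u$, and optimal dual variables are those that maximize it.

A dual value never exceeds the objective at a feasible point. By Slater's theorem, the optimal primal and dual values are equal for a convex program with a strictly feasible point (Boyd and Vandenberghe, 2004, Section 5.2.3). Both (1) and (2) are convex and strictly feasible at $w=0$, $b=0$, $\xi=(2,\dots,2)$. Each therefore has the following standard property.

**Property 1** *A feasible $u$ and multipliers $(\alpha,\beta)\ge0$ are optimal primal and dual variables if and only if the objective at $u$ equals the dual value of $(\alpha,\beta)$.*

These pairs are exactly the solutions of the KKT system (Rockafellar, 1970, Section 28), so "optimal" has the same meaning here as in Norton et al. (2017).

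## 3. Equivalence of the C-SVM and EC-SVM

In this section, we state the two theorems of Norton et al. (2017) and prove them together. The first starts from a solution of the C-SVM, and the second from a solution of the EC-SVM.

**Theorem 1** *Suppose the data are not linearly separable. Let $u^*=(w^*,b^*,\xi^*)$ and $(\alpha^*,\beta^*)$ be optimal primal and dual variables of (1) with parameter $\hat C\ge0$, and put $s=\sum_i\beta_i^*$. Then*

$$C=\frac{\hat C}{s}\qquad\text{and}\qquad\mu=\frac{s}{s-\hat C\|w^*\|}$$

*are well defined, $\mu>0$, and $\mu u^*$ and $(\alpha^*,\beta^*)$ are optimal primal and dual variables of (2) with parameter $C$.*

**Theorem 2** *Let $u^*=(w^*,b^*,\xi^*)$ and $(\alpha^*,\beta^*)$ be optimal primal and dual variables of (2) with parameter $C\ge0$. Put $s=\sum_i\beta_i^*$,*

$$\hat C=Cs\qquad\text{and}\qquad\mu=\frac1{1+C\|w^*\|}>0 .$$

*Then $\mu u^*$ and $(\alpha^*,\beta^*)$ are optimal primal and dual variables of (1) with parameter $\hat C$.*

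**Proof of Theorems 1 and 2** Fix the multipliers $(\alpha^*,\beta^*)$. Each Lagrangian in (3) is $s$ plus a PH function of $u$, so its infimum is $s$ or $-\infty$. For the problem solved by $u^*$, Property 1 says that this infimum equals the objective at $u^*$. Hence both equal $s$.

When $\hat C=Cs$, the two Lagrangians are the same function, so $(\alpha^*,\beta^*)$ has dual value $s$ in the other problem too. By Property 1, it suffices to show that $\mu u^*$ is feasible for the other problem and has objective $s$ there.

*Theorem 1.* Here $s=\hat C\|w^*\|+\sum_i\xi_i^*$, and $\sum_i\xi_i^*>0$ because otherwise $(w^*,b^*)$ would separate the data. Thus $s>0$ and $\mu=s/\sum_i\xi_i^*>0$, and the objective of (2) at $\mu u^*$ is $s$. Since $\mu(1-C\|w^*\|)=1$, the point is feasible:

$$m_i(\mu u^*)\ge\mu=1+C\|\mu w^*\|,\qquad \mu\xi^*\ge0 .$$

*Theorem 2.* Here $s=\sum_i\xi_i^*$, so the objective of (1) at $\mu u^*$ is $\mu(Cs\|w^*\|+s)=s$. The point is feasible:

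$$m_i(\mu u^*)\ge\mu(1+C\|w^*\|)=1,\qquad \mu\xi^*\ge0 .\qquad\blacksquare$$

The proof shows that the matched problems share the optimal value $s$. By Section 2.2, when $w^*\neq0$, the optimal C-SVM objective divided by $N$ is therefore the minimal bPOE at threshold $-C$.

Non-separability was used only to get $\xi^*\ne0$, so Theorem 1 holds under that weaker hypothesis. It cannot be weakened further, because the denominator of $\mu$ equals $\sum_i\xi_i^*$. The equality of the two families of classifiers needs no hypothesis on the data.

**Corollary 1** *For any data set, the pairs $(w,b)$ that are optimal in (1) for some $\hat C\ge0$ are, up to positive scaling, the pairs that are optimal in (2) for some $C\ge0$.*

**Proof** Optimal dual variables exist, since Slater's theorem also gives dual attainment when the optimal value is finite. Theorem 2 gives one inclusion, and Theorem 1 gives the other when $\xi^*\ne0$. A solution of (1) with $\xi^*=0$ is feasible for (2) with $C=0$. It has objective zero there, so it is optimal. ■

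## 4. Equivalence for Random PH Functions

In this section, we show that homogeneity alone accounts for the primal part of the equivalence. The argument is independent of Section 3 and uses no outside result.

Let $V$ be a real vector space. Let $f(v)$ be an integrable random loss that is PH in $v\in V$, and let $r:V\to[0,\infty)$ be PH. Neither has to be convex. For $\lambda,C\ge0$, define

$$F_\lambda(v)=\lambda r(v)+E[f(v)+1]^+,\qquad G_C(v)=E[f(v)+Cr(v)+1]^+ .$$

For example, take $v=(w,b)$, $r(v)=\|w\|$ and $f(v)=-y(w^TX+b)$ under the empirical distribution. Then $NF_{\hat C/N}$ and $NG_C$ are the objectives of (1) and (2), minimized over $\xi$. In that case, the next theorem gives the parameters and scaling factors of Section 3, with $p=s/N$.

**Theorem 3**

(a) *Suppose $v^*$ minimizes $F_\lambda$ with value $p$, and $E[f(v^*)+1]^+>0$. Then $C=\lambda/p$ is well defined, $Cr(v^*)<1$, and $v^*/(1-Cr(v^*))$ minimizes $G_C$ with value $p$.*

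(b) *Suppose $v^*$ minimizes $G_C$ with value $p$. Then $v^*/(1+Cr(v^*))$ minimizes $F_{Cp}$ with value $p$.*

**Proof** For $C\ge0$, the map $T(v)=v/(1+Cr(v))$ is a bijection from $V$ onto $B=\{v: Cr(v)<1\}$, with inverse $v\mapsto v/(1-Cr(v))$. For $p\ge0$, homogeneity gives $(1+Cr(v))F_{Cp}(T(v))=Cp\,r(v)+G_C(v)$, that is,

$$G_C(v)-p=\big(1+Cr(v)\big)\big(F_{Cp}(T(v))-p\big). \tag{4}$$

(a) We have $p>\lambda r(v^*)\ge0$, so $C$ is well defined and $v^*\in B$. The right side of (4) is non-negative and vanishes at $v=T^{-1}(v^*)$. The same is then true of the left side.

(b) The left side of (4) is non-negative and vanishes at $v^*$. So $F_{Cp}\ge p$ on $B$, with equality at $T(v^*)$. Outside $B$, we have $F_{Cp}(v)\ge Cp\,r(v)\ge p$. ■

In the language of fractional programming, $T$ is a transformation of the Charnes and Cooper (1962) type. It turns $G_C$ into the ratio $E[f(v)+1]^+/(1-Cr(v))$ on $B$. Subtracting $p$ times the denominator from the numerator gives $F_{Cp}-p$, which is the parametric problem of Dinkelbach (1967) for this ratio.

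## 5. Conclusion

In this paper we have proved the equivalence of the C-SVM and the convex EC-SVM, dual variables included, without verifying a KKT system. Moving the term $C\|w\|$ from the constraints into the Lagrangian multiplies it by the sum of the margin multipliers, and homogeneity forces that sum to equal the optimal value. This explains the relation $\hat C=Cs$, and the rest is a rescaling. The primal correspondence holds for any integrable PH loss and any non-negative PH regularizer.
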